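# A SHORT PROOF OF THE OPTIMAL BOUNDS FOR ELICITING CONSENSUS LOTTERIES OVER TWO ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group must agree on a lottery over two alternatives, but its members reveal their requirements only by accepting or rejecting proposals. Anonymous (2026) determined the optimal deterministic round count, randomized round count, and total query count for this problem when a round holds at most $B$ queries. We give a simpler proof of their full theorem. All three upper bounds come from one search rule: give each candidate a weight exponential in the number of approvals it lacks, and query at the weighted quantiles. The analysis of this rule is a single inequality. The lower bounds follow from a direct count and one induction. The same lemmas also recover the fixed-round theorem for two alternatives.

## 1 INTRODUCTION

Suppose a service sends a fraction $z$ of its requests to a new model and the rest to an old one. Some reviewers insist that $z$ be large enough, and others that it be small enough. None announces a cutoff, but each will say whether a given $z$ is acceptable. We want a value that everyone accepts, called a *consensus lottery*, or a proof that there is none.

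It suffices to find the largest of the lower cutoffs and submit it to everyone. Ordinary binary search does this wastefully. One rejection settles that a value is too small, whereas settling that it is large enough takes an approval from every reviewer with a lower cutoff.

Our proof gives partial credit for each approval. Every candidate has a weight, which a rejection erases and a new approval divides by a fixed factor. If we ask the right reviewer at the weighted quantiles, every possible answer destroys most of the weight.

### 1.1 Our Results

There are $n\ge2$ agents, the precision is $\varepsilon$, and each round holds at most $B\ge1$ queries. Logarithms are in base two unless a base is shown. Throughout,
$$L:=\log(1/\varepsilon),\qquad \mu:=\min\{B,\;BL/n\}.$$
We reprove the main theorem of Anonymous (2026), numbered 4.6 there.

**Theorem 1.1.** *For two alternatives and $\varepsilon$-quantized parameters, the following hold with absolute constants.*

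*(a) The optimal randomized expected number of rounds is $\Theta\big(1+\frac nB+\frac{L}{\log(B+1)}\big)$. The upper bound is Las Vegas, and the lower bound allows error $1/3$.*

*(b) The optimal deterministic number of rounds is $\Theta\big(1+\frac nB+\frac{L}{\log(2+\mu)}\big)$.*

*(c) For every $B$, the optimal total number of queries is $\Theta(n+L)$. The upper bound is deterministic, and the lower bound allows error $1/3$.*

**One search for three upper bounds.** The original proof scans the two kinds of agents alternately, interrupts a scan when the candidate set shrinks, and charges the work to discarded agents. Its randomized algorithm precedes the scan with two sampling phases, each containing a separate multi-round search. We use one search (Lemma 3.1). It involves only one kind of agent and has no scans, interruptions, or removals. Randomness only speeds up a single step of this search.

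**Shorter lower bounds.** Here we keep the ideas of the original proof and remove most of the calculation. Table 1 compares the two proofs.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Bound | Original proof | This paper |
|---|---|---|
| Deterministic rounds, upper | Batched alternating scan (Lemma D.5) | Weighted search |
| Randomized rounds, upper | Two sampling phases with endpoint searches, then the scan (Lemmas 4.1, D.6, D.5) | The same search, with a sampled step |
| Randomized rounds, lower | Kraft's inequality, convexity, and checking (Lemma D.2, Theorem C.6) | Counting outputs, and checking |
| Deterministic rounds, lower | Adversary with varying splits and AM–GM (Lemma C.7) | Induction with a fixed split |
| Total queries | A further scan (Algorithm 1), and the lower-bound lemmas | The case $B=1$ |

**A fixed number of rounds.** Section 4 deduces the other headline result for two alternatives (Anonymous, 2026, Theorem 3.5). It is not needed for Theorem 1.1, whose proof relies on no cited result.

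### 1.2 Related Work

**Eliciting lotteries.** The query model is due to Choo et al. (2026). Later work considers what to do when unanimity fails (Teh & Goldberg, 2026a;b). The only earlier proof of Theorem 1.1 that we know is that of Anonymous (2026). From it we take the hard instances, the adversary's strategy, the balancing of parameters, and the pattern of sampling, testing, and then learning the survivors. The sampling estimate is an elementary case of those of Clarkson (1995) and Gärtner & Welzl (2001).

**Extrema from threshold queries.** Gao et al. (1993) showed that finding the maximum of $n$ elements of a finite universe $U$ takes $\Theta(n+\log|U|)$ unary predicate evaluations. This anticipates part (c), though the statement does not address batches. We have compared our work with their statement only, and we claim no priority for the sequential case of our argument. Brânzei et al. (2020) study the search for a single threshold in rounds. An adversary similar to that of Lemma 3.4 is used for approximate medians in arXiv:2612.46010 (Proposition 3.2).

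**Weighted search.** Querying a weighted median and rescaling the weights is a standard method for noisy binary search (Horstein, 1963; Emamjomeh-Zadeh et al., 2016). Potentials exponential in a number of outstanding steps go back at least to Erdős & Selfridge (1973). Our answers are noiseless, and our exponent counts missing approvals.

## 2 PRELIMINARIES

Let $Q:=1/\varepsilon\ge2$ be an integer. Agent $i$ has hidden utilities $u_i(s_1),u_i(s_2)\in\{0,\varepsilon,\dots,1\}$ and a hidden threshold $\tau_i\in\{\varepsilon,\dots,1\}$. We identify a lottery with the probability $z\in[0,1]$ that it gives to $s_2$. Agent $i$ *accepts* $z$ if $(1-z)u_i(s_1)+zu_i(s_2)\ge\tau_i$. As in the original model, every agent accepts some lottery and rejects some lottery.

**Queries and rounds.** A query $(i,z)$ reveals whether $i$ accepts $z$. An algorithm must output a lottery accepted by all agents, or NULL if there is none. The queries of a round are chosen before any of them is answered. An algorithm is *$B$-batched* if no round ever contains more than $B$ queries. The cost of a randomized algorithm is its expected cost on the worst instance. A *Las Vegas* algorithm never errs and halts with probability one.

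**Candidates.** Define
$$C:=\{p/q:\ p,q\in\mathbb Z,\ 0\le p\le q,\ 1\le q\le Q\},\qquad C^\circ:=C\setminus\{0,1\}.$$
Then $|C|\le 1+Q(Q+1)/2\le Q^2$ and $|C^\circ|\ge Q-1$. Solving the acceptance inequality for $z$ shows that each agent has one of two *directions*:

- a *lower-bound agent* accepts $[a,1]$ for some $a\in C\setminus\{0\}$;
- an *upper-bound agent* accepts $[0,a]$ for some $a\in C\setminus\{1\}$.

We call $a$ the agent's *endpoint*. A query at $0$ reveals the direction. All these intervals occur: for $a=p/q$, use utilities $(0,q\varepsilon)$ with threshold $p\varepsilon$, or utilities $(q\varepsilon,0)$ with threshold $(q-p)\varepsilon$.

## 3 BOUNDED PARALLELISM

We first describe the search, then carry out its steps in batches, and finally give the matching lower bounds. Appendix A contains the proofs.

### 3.1 Weighted Search (Largest Endpoint)

Consider hidden values $a_1,\dots,a_k\in C$, and say that index $j$ accepts $z$ if $z\ge a_j$. A *$K$-probe* names one index and at most $K$ points of $C$. It reveals which of those points the index accepts.

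**Lemma 3.1.** *For all integers $k\ge1$ and $K\ge4$, Algorithm 1 finds $\max_j a_j$ using at most $2(k+\log_K|C|)$ $K$-probes.*

The algorithm records the largest point $\ell$ rejected so far by any index, and the smallest point $h_j$ accepted so far by each index $j$. Initially $\ell=-\infty$ and $h_j=+\infty$. A candidate $v\in C$ lacks
$$d(v):=|\{j: v<h_j\}|$$
approvals. We call $v$ *open* if $v>\ell$ and $d(v)\ge1$. An open candidate has *weight* $K^{d(v)}$, and every other candidate has weight zero. Let $W$ be the total weight.

Lay out the open candidates in increasing order along $[0,W)$, as half-open segments whose lengths are their weights. The *weighted quantiles* are the candidates whose segments contain one of $W/K,2W/K,\dots,(K-1)W/K$.

**Algorithm 1** Weighted search

```
while some candidate is open do
    Probe an index j with the largest h_j at the weighted quantiles.
return the smallest candidate greater than ℓ
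```

The chosen index has not yet approved any open candidate, so each of its answers is progress. For example, take $\varepsilon=1/4$, $K=4$, and $(a_1,a_2)=(1/3,2/3)$. The table lists the weights before each probe, with the probed candidates in bold. The algorithm returns $2/3$.

| Index probed | $0$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ | $1$ | $W$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 16 | **16** | 16 | **16** | 16 | **16** | 16 | 112 |
| 2 | 0 | 0 | **16** | **4** | 4 | **4** | 4 | 32 |
| 2 | 0 | 0 | 0 | 0 | **4** | 0 | 0 | 4 |

### 3.2 Groups of Agents

Say that a group of lower-bound agents accepts $z$ when all its members do. The group then behaves like a single index, whose value is the largest endpoint in the group. A $K$-probe of a group of size $g$ can be made directly with $gK$ simultaneous queries. Sampling reduces this cost.

**Lemma 3.2.** *Given at most $g$ lower-bound agents and a set $Z$ of at most $K$ points, one can determine without error which points of $Z$ they all accept, using three stages of simultaneous queries and at most $g+2K\sqrt g$ queries in expectation.*

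Thus a constant number of rounds suffices to probe about $B/K$ agents deterministically. With randomization and $K\approx\sqrt B$, it suffices in expectation to probe $B$ agents. This accounts for the difference between parts (a) and (b) of Theorem 1.1.

### 3.3 Lower Bounds

Every algorithm has to hear from the agents and to locate the answer.

**Lemma 3.3.** *Suppose a randomized $B$-batched algorithm always stops within $R$ rounds, where $R\ge 0$ is an integer, and is correct with probability at least $7/12$ on each instance. Then*
$$R\ge\max\Big\{1,\ \frac n{6B},\ \frac{L}{4\log(B+1)}\Big\}.$$

A deterministic algorithm faces a further tradeoff. If it uses fewer than about $nK/B$ rounds, it cannot narrow the candidates by more than a factor $K$ per round.

**Lemma 3.4.** *Suppose a deterministic $B$-batched algorithm solves every instance within $R$ rounds. Then $RB\ge nK/3$ for every integer $K\ge1$ with $2K^R\le|C^\circ|$.*

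Appendix A.5 obtains Theorem 1.1 from these four lemmas by choosing $K$ and $g$.

## 4 BOUNDED ADAPTIVITY

Now fix the number of rounds and let the batches have any size. Lemmas 3.2–3.4 give the following result of Anonymous (2026, Theorem 3.5). The algorithms are essentially theirs, and Appendix B gives the deduction.

**Theorem 4.1.** *For two alternatives and each fixed $R\ge1$, the optimal number of queries of a deterministic $R$-round algorithm is $\Theta_R(n\varepsilon^{-2/R})$. There is a Las Vegas algorithm that always stops within three rounds and makes $\mathcal O(n+\sqrt n\,\varepsilon^{-2})$ queries in expectation.*

## 5 CONCLUSION

Weighting candidates by their missing approvals puts rejections and acceptances on one scale, and a single search then meets all three optimal bounds. It also finds the *smallest* consensus lottery. Running it again with the alternatives exchanged therefore yields the whole consensus interval within the same bounds. The argument depends on the linear order of the candidates, and we do not know an analogue for three or more alternatives.

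## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a human referee or a proof assistant.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.1

*Proof.* Weights never increase. Consider a probe of index $j$. Since $h_j$ is largest, every open candidate $v$ satisfies $v<h_j$ before the probe. The open candidates fall into three classes.

- Those at or below a rejected point lose all their weight.
- Those at or above an accepted point gain the approval of $j$, so their weights fall by a factor of at least $K$.
- The rest form a consecutive run containing no weighted quantile, so together they weigh at most $W/K$.

The new total weight is therefore at most
$$2W/K\le W/\sqrt K.$$
Initially $W=|C|K^k$, and $W\ge K$ before the last probe. If there are $T$ probes, then $K\le|C|K^{k-(T-1)/2}$, which gives $T\le2(k+\log_K|C|)$.

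At the end, every candidate above $\ell$ is accepted by all indices, and no other candidate is. The smallest candidate above $\ell$ is thus $\max_ja_j$. □

### A.2 Proof of Lemma 3.2

*Proof.* Let $p=1/\sqrt g$. The stages are as follows.

1. Sample each agent independently with probability $p$, and query the sampled agents on all of $Z$. Let $z$ be the smallest point of $Z$ that no sampled agent rejects. If there is none, the group rejects all of $Z$, and we stop.
2. Query every agent at $z$.
3. Query the agents that rejected $z$ on all of $Z$.

The group rejects every point of $Z$ below $z$, and an agent that accepts $z$ accepts every larger point. Hence the answers determine the required set.

Order the agents by decreasing endpoint, with ties broken in a fixed way. The $i$-th agent reaches stage 3 only if none of the first $i$ agents was sampled. The expected number that reach it is at most $\sum_{i\ge1}(1-p)^i\le1/p$. The expected number of queries is thus at most $gpK+g+K/p=g+2K\sqrt g$. □

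### A.3 Proof of Lemma 3.3

*Proof.* **Hearing from the agents.** Start from the instance in which all agents accept only $0$. Changing agent $i$ to accept only $1$ changes the correct output from $0$ to NULL. Run the algorithm on both instances with the same random choices. With probability at least $1/6$ both runs are correct, and then the first run must query $i$. Summing over $i$ gives $RB\ge n/6$. In particular, $R\ge1$.

**Locating the answer.** For $a\in C^\circ$, let agent 1 accept $[a,1]$ and let all others accept $[0,a]$. The only correct output is $a$. The answer to a query $(i,z)$ depends on $a$ only through the sign of $a-z$, so a batch has at most $2B+1$ possible answer vectors. With its random choices fixed, the algorithm is therefore correct for at most $(2B+1)^R$ values of $a$. Averaging gives $\frac7{12}(Q-1)\le(2B+1)^R$. Hence
$$Q\le3(2B+1)^R\le(2B+1)^{2R}\le(B+1)^{4R}.\qquad\square$$

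### A.4 Proof of Lemma 3.4

*Proof.* For a real $p$ and a set $J\subseteq C^\circ$, a *$(p,J)$-problem* is a consensus problem with known directions, at least $p$ agents of each direction, and arbitrary hidden endpoints in $J$. We prove the following by induction on $R$:

> If $|J|=2K^R$ and a deterministic $B$-batched algorithm solves a $(p,J)$-problem in $R$ rounds, then $p\le RB/K$.

The lemma is the case $p=\lfloor n/2\rfloor\ge n/3$.

Let $R=0$. If $p>0$, placing all endpoints at $a\in J$ makes $a$ the only correct output. There are two choices of $a$ and no queries, a contradiction.

Let $R\ge1$. We may assume $p>B/K$. Split $J$ into $K$ consecutive blocks of equal size. Their convex hulls are disjoint, so some block $J'$ has a hull $H$ that receives at most $B/K$ first-round queries. *Fix* each agent queried in $H$ in that round: give it endpoint $\min J$ if it is a lower-bound agent, and $\max J$ otherwise. Let the endpoints of the other agents range freely over $J'$.

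At least $p-B/K>0$ free agents of each direction remain. Any lottery that they all accept lies in $H$, and the fixed agents accept all of $H$. So the fixed agents do not affect which outputs are correct. Moreover, all first-round answers are known in advance, because the free agents are queried only outside $H$.

We may therefore skip the first round and answer later queries to fixed agents ourselves. This solves a $(p-B/K,J')$-problem in $R-1$ rounds. By induction, $p-B/K\le(R-1)B/K$. □

### A.5 Proof of Theorem 1.1

*Proof.* **The algorithm.** Fix integers $K\ge4$ and $g\ge1$. Query every agent at $0$, and return $0$ if all accept. Otherwise, split the lower-bound agents into at most $\lceil n/g\rceil$ groups of size at most $g$. Run Algorithm 1 on the groups to find the largest lower endpoint $a$. Query every agent at $a$, and return $a$ if all accept.

If some agent rejects $a$, return NULL. This is correct: that agent is an upper-bound agent and rejects every $z\ge a$, while some lower-bound agent rejects every $z<a$.

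Suppose each probe takes $\mathcal O(1)$ rounds, in the worst case or in expectation. By Lemma 3.1 and $|C|\le Q^2$, the total number of rounds, in the same sense, is
$$\mathcal O\Big(1+\frac nB+\frac ng+\frac L{\log K}\Big).\tag{1}$$

**Upper bound in (a).** Take $K=4+\lfloor\sqrt B\rfloor\le5\sqrt B$ and $g=B$, and make each probe by Lemma 3.2. A stage with $q$ queries takes at most $1+q/B$ rounds. The three stages use at most $11B$ queries in expectation, so a probe takes at most $14$ expected rounds. Since $K^2\ge B+1$, (1) gives the bound.

**Upper bound in (b).** Take $K=4+\lfloor\sqrt\mu\rfloor\le5B$ and $g=\lceil B/K\rceil$. A direct probe uses at most $gK\le B+K\le6B$ queries, and hence at most six rounds. We have $K^2\ge2+\mu$ and
$$\frac ng\le\frac{4n}B+\frac nB\lfloor\sqrt\mu\rfloor.$$
The last term vanishes if $\mu<1$. Otherwise, since $n/B\le L/\mu$, it is at most $L/\sqrt\mu\le2L/\log(2+\mu)$. Again (1) gives the bound.

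**Lower bound in (a).** Suppose an algorithm has error at most $1/3$ and uses at most $E$ expected rounds on each instance. Cut it off after $R=\lfloor12E\rfloor$ rounds. By Markov's inequality, this adds at most $1/12$ to the error. Lemma 3.3 then applies, and $E\ge R/12$ gives the bound.

**Lower bound in (b).** Let a deterministic algorithm use at most $R$ rounds. Lemma 3.3 gives $R=\Omega(1+n/B)$ and $R\ge L/(4\log(2+B))$. By the definition of $\mu$, it remains to show that $R=\Omega(L/\log(2+BL/n))$.

Take $K=\lceil2+BL/n\rceil$. If $2K^R\le|C^\circ|$, Lemma 3.4 gives $R\ge nK/(3B)\ge L/3$. Otherwise $Q\le|C^\circ|+1\le2K^R\le K^{2R}$. In both cases,
$$R\ge\frac L{3\log K}\ge\frac L{6\log(2+BL/n)}.$$

**Part (c).** The algorithm of (b) for cap $1$ makes $\mathcal O(n+L)$ queries and respects every cap. Conversely, any algorithm can ask its queries one per round, so the lower bound of (a) for cap $1$ gives $\Omega(n+L)$ expected queries. □

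## B PROOF FOR SECTION 4

*Proof of Theorem 4.1.* Euler's totient function satisfies $\sum_{q\le Q}\varphi(q)=3Q^2/\pi^2+\mathcal O(Q\log Q)$ (Hardy & Wright, 2008, Theorem 330). This sum equals $|C|-1$, so $|C|$ and $|C^\circ|$ are both $\Theta(\varepsilon^{-2})$.

**Deterministic lower bound.** An algorithm that makes at most $q$ queries is $q$-batched. If $\varepsilon=1/2$, the bound $q\ge n/(6R)$ from Lemma 3.3 suffices. Otherwise $|C^\circ|\ge2$, and Lemma 3.4 with $K=\lfloor(|C^\circ|/2)^{1/R}\rfloor\ge1$ gives $q\ge nK/(3R)=\Omega_R(n\varepsilon^{-2/R})$.

**Deterministic upper bound.** Let $K=\lceil|C|^{1/R}\rceil$, and treat all agents in parallel. In round $r$, split an agent's possible endpoints into at most $K$ consecutive blocks of size at most $K^{R-r}$. Query one point strictly between each pair of adjacent blocks. In round 1, also query $0$. Together with the direction, the answers identify the block containing the endpoint. All endpoints are known after $R$ rounds and at most $nRK=\mathcal O_R(n\varepsilon^{-2/R})$ queries.

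**Randomized upper bound.** Apply Lemma 3.2 with $Z=C$ and $g=n$ to the lower-bound agents, and simultaneously apply its mirror image to the upper-bound agents. The queries of stage 1 do not depend on directions, so they can share a round with the $n$ direction queries. After three rounds and at most $3n+4|C|\sqrt n$ expected queries, we know which points of $C$ everyone accepts. This solves the problem, because a nonempty consensus interval has its endpoints in $C$. □
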